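\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Lab}{\mathrm{Lab}}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\supp}{supp}

\title{List-Decodable Linear Regression Is NP-Hard\\ for Heavy-Tailed Anti-Concentrated Inliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

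\begin{document}
\maketitle

\begin{abstract}
Anti-concentration of the inliers makes list-decodable linear regression information-theoretically possible. We prove that, for heavy-tailed inliers, it does not make the problem tractable, even when it holds with dimension-free constants.

Fix $0<q<1$ and $\varepsilon>0$. Our inlier distributions on $\R^d$ satisfy $\Pr[|\ip{x,v}|\le\delta(\E|\ip{x,v}|^q)^{1/q}]\le C\delta$ in every direction $v$ and at every scale $\delta\ge\exp(-d^c)$. Up to scaling, all their one-dimensional marginals are $d^{-c}$-close to one stable law of index below $1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm outputs a list containing a $0.1$-approximation to the regression vector. This holds even when the inliers are noiseless and only a $d^{-1+\varepsilon}$ fraction of the labels is corrupted.

Both exponents are sharp. A fraction $O(\log d/d)$ of outliers can be handled efficiently, and for $q>1$ a linear program handles a constant fraction of corrupted labels. The case $q=2$ with constant $C$ and a majority of outliers is not settled here.

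The proof encodes a Boolean formula as a real linear system whose \emph{approximately} sparse solutions are all close to the span of the encoded satisfying assignments. The encoding also shows that $\ell_p$ minimization in $N$ variables, for $0<p<1$, is NP-hard to approximate within $N^{1/p-1-\varepsilon}$. This exponent is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies which assumptions on the inliers allow linear regression to be solved efficiently in the presence of adversarial outliers.

In \emph{list-decodable} regression, only an $\alpha$ fraction of the given equations comes from the true linear model, and the algorithm may return several candidates. Karmalkar, Klivans and Kothari~\cite{KKK19} showed that a short list can be found, inefficiently, whenever the inlier distribution is \emph{anti-concentrated}. No condition on the tails is needed for this. Their efficient algorithm, like that of Raghavendra and Yau~\cite{RY20}, asks for more: a low-degree sum-of-squares certificate of anti-concentration. They constructed such certificates only for certain light-tailed distributions. Later work enlarged the classes known to have certificates of anti-concentration~\cite{BKRTV24} or of moment bounds~\cite{DHPT24,Sto26}.

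Is anything beyond anti-concentration really needed? The requirement of light tails could be an artifact of approximating an indicator by a polynomial. Under constant-level anti-concentration alone, $O(d)$ samples already determine the regression vector, and do so stably under noise.

We show that something more is needed. We construct NP-hard instances in which every one-dimensional marginal of the inliers is close to the same smooth, symmetric, unimodal law. Almost all the samples in these instances are inliers. For corrupted labels we also locate the transition. With slightly more than one moment, a constant fraction can be corrected efficiently. With slightly less than one, efficient algorithms cannot polynomially improve on the fraction handled by guessing an outlier-free subset.

\paragraph{Earlier hardness results.}
Diakonikolas et al.~\cite{DKPPS21} proved statistical query lower bounds for Gaussian inliers. These concern the exponent of a running time that is polynomial for each fixed $\alpha$. Satisfying many equations of a nearly satisfiable real system is NP-hard~\cite{GR09}, but those instances carry no promise of identifiability. Hardt and Moitra~\cite{HM13} and Hopkins and Li~\cite{HL19} based barriers for robust subspace recovery and mean estimation on small-set expansion.

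The closest work concerns sparse vectors in codes and lattices. Following~\cite{DMS03}, Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR25} proved constant-factor hardness for the sparsest vector in a real subspace. Kudria and Luo~\cite{KL26} proved that decoding over a finite field is hard at every constant fraction of the minimum distance. The recent preprint~\cite{SVP26} treats the hardness factor of the Euclidean shortest vector problem and the corresponding question for codes. We claim no novelty for consequences of our construction that concern only Hamming weight, and we have not compared our construction with that of~\cite{SVP26} in detail.

Hamming weight is not enough for our purpose. A real vector can have many nonzero entries, nearly all of them exponentially small. Hardness for Hamming weight therefore guarantees anti-concentration only at exponentially small scales. Bhattiprolu~\cite{Bha26} proves hardness for a quantity that does see magnitudes, the $\ell_1\to\ell_2$ distortion of a subspace. We need control of magnitudes together with a nearly linear gap and a classification of \emph{all} approximately sparse solutions.

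\subsection{Our Results}

We use the noiseless model of~\cite{KKK19} and a second model in which only labels are corrupted.

\begin{model}[Corrupted Linear Equations]
Let $D$ be a distribution on $\R^d$ and let $\|\ell^*\|_2\le1$.
\begin{enumerate}
\item A sample from $\Lin_D(\alpha,\ell^*)$ is an unordered collection of $n$ pairs. Of these, $\alpha n$ are $(x_i,\ip{x_i,\ell^*})$ for independent $x_i\sim D$. An adversary who has seen them supplies the rest.
\item A sample from $\Lab_D(\rho,\ell^*)$ starts as $n$ pairs $(x_i,\ip{x_i,\ell^*})$ for independent $x_i\sim D$. An adversary then changes at most $\rho n$ labels.
\end{enumerate}
\end{model}

Quantitative anti-concentration requires a unit of length in each direction. We allow any moment to provide it. Write $\|v\|_{D,q}=(\E_{x\sim D}|\ip{x,v}|^q)^{1/q}$.

\begin{definition}[Anti-Concentration]\label{def:ac}
$D$ is \emph{$(C,q)$-anti-concentrated down to $\delta_0$} if, for all $v\ne0$, we have $0<\|v\|_{D,q}<\infty$ and
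\[
\Pr_{x\sim D}\bigl[|\ip{x,v}|\le\delta\|v\|_{D,q}\bigr]\le C\delta\qquad\text{for all }\delta\ge\delta_0 .
\]
\end{definition}

The case $q=2$ is the uncertified condition of~\cite[Definition 5.1]{KKK19}. For every $q$, the condition gives each hyperplane through the origin mass at most $C\delta_0$, which is what their inefficient algorithm uses.

Let $Z_p$ be the symmetric $p$-stable variable, defined by $\E e^{i\theta Z_p}=e^{-|\theta|^p}$.

\begin{theorem}[Hardness of List-Decodable Regression]\label{thm:main}
Fix $0<q<p<1$ with $p$ rational, and fix $0<\varepsilon<1$. There are constants $C=C(p,q)$ and $c=c(p,\varepsilon)>0$ for which the following holds. Consider the symmetric distributions $D$ on $\mathbb Q^d$, with coordinates of $\mathrm{poly}(d)$ bits, such that
\begin{enumerate}
\item $D$ is $(C,q)$-anti-concentrated down to $\exp(-d^c)$, and
\item for every $v\neq0$, the law of $\ip{x,v}$ is within Kolmogorov distance $d^{-c}$ of a positive multiple of $Z_p$.
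\end{enumerate}
Let $0<\alpha=\alpha(d)\le1-d^{-1+\varepsilon}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm using $\mathrm{poly}(d)$ samples and time does the following for all such $D$ and all $\ell^*$: given a sample from $\Lin_D(\alpha,\ell^*)$, output with probability at least $1/2$ a list containing some $\ell$ with $\|\ell-\ell^*\|_2\le0.1$. The same holds for $\Lab_D(d^{-1+\varepsilon},\ell^*)$.
\end{theorem}

The list may have any polynomial size. By taking $p$ near $1$, all marginals can be brought within any fixed Kolmogorov distance of Cauchy laws.

The next theorem shows that these instances are statistically easy and that both exponents are sharp. Its proofs are standard. Part 2 is RANSAC~\cite{FB81}, and part 3 is the usual argument for $\ell_1$ regression~\cite{CT05,KP19}.

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
Let $D$ be $(C,q)$-anti-concentrated down to $1/(2C)$, and let $d$ be large. Each statement below holds with probability at least $0.99$.
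\begin{enumerate}
\item In either model, suppose that at most $10\%$ of the sample is corrupted and that each remaining label is perturbed by at most $\zeta$. With $O(d)$ samples, every $\ell$ that fits $90\%$ of the labels to within $\zeta$ satisfies $\|\ell-\ell^*\|_{D,q}\le4C\zeta$.
\item In either model, if the corrupted fraction is $O(\log d/d)$, then a list containing $\ell^*$ can be found in polynomial time.
\item If $q>1$, there is $\rho=\rho(C,q)>0$ such that a linear program recovers $\ell^*$ from $\mathrm{poly}(d)$ samples of $\Lab_D(\rho,\ell^*)$.
\end{enumerate}
\end{theorem}

Thus, for large constant $C$, the fraction of labels that can be corrected efficiently drops from a constant to $d^{-1+o(1)}$ as $q$ passes below $1$.

For the variance normalization we obtain hardness when $C$ is allowed to grow slowly.

\begin{corollary}[Variance Normalization]\label{cor:two}
Fix $0<\alpha<1$ and $\varepsilon>0$. For some $c>0$, the conclusion of Theorem~\ref{thm:main} for $\Lin_D(\alpha,\ell^*)$ also holds for the class of distributions that are $(d^{\varepsilon},2)$-anti-concentrated down to $\exp(-d^c)$.
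\end{corollary}

\begin{remark}[What Is Not Proved]
We do not prove hardness for $q\ge1$ with constant $C$. In particular, we do not settle list-decodable regression for isotropic inliers that are anti-concentrated with an absolute constant. Heavy tails are essential to our argument.
\end{remark}

\paragraph{A stable encoding of satisfiability.}
These results follow from one deterministic construction. Let $\tail_K(z)$ be the $\ell_1$ norm of $z$ after its $K$ entries of largest magnitude are deleted.

\begin{theorem}[Stable Encoding]\label{thm:enc}
For every fixed $0<\beta<1$, a deterministic polynomial-time algorithm maps a 3CNF formula on $\nu$ variables to a matrix $H\in\{0,\pm1\}^{M\times N}$, with $\nu\le N^\beta$ and $M\le N^2$, and to linear forms $\pi_0,\dots,\pi_\nu$ on $\R^N$ with $0/1$ coefficients. They have the following properties, where $K=\lceil N^{1-\beta}\rceil$.
\begin{enumerate}
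\item Each satisfying assignment $x$ has an encoding $e(x)\in\{0,1\}^N$ with at most $N^\beta$ ones. It satisfies $He(x)=0$, $\pi_0(e(x))=1$, and $\pi_i(e(x))=x_i$ for $i\in[\nu]$.
\item Let $\mathcal E$ be the span of these encodings, which is $\{0\}$ if the formula is unsatisfiable. Every $z\in\R^N$ satisfies
\[
\min_{z'\in\mathcal E}\|z-z'\|_1\le N^\beta\bigl(\tail_K(z)+\|Hz\|_1\bigr).
\]
\end{enumerate}
\end{theorem}

Minimizing $\|z\|_p$ with $p<1$ is a standard nonconvex alternative to $\ell_1$ minimization in sparse recovery. Exact minimization is NP-hard~\cite{GJY11}. We determine the exponent of its approximability.

\begin{corollary}[$\ell_p$ Minimization]\label{cor:lp}
Fix $0<p<1$ and $\varepsilon>0$. It is NP-hard to approximate $\min\{\|z\|_p:Az=y\}$ over $z\in\R^N$ within a factor $N^{1/p-1-\varepsilon}$. Minimizing $\|z\|_1$ achieves the factor $N^{1/p-1}$.
\end{corollary}

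\section{Overview of our Technique}

\paragraph{From sparse solutions to samples.}
Suppose the formula has one satisfying assignment, with encoding $e$. We know many equations about $e$ without knowing $e$. The equations $He=0$ and $\pi_0(e)=1$ are always true. The equation $e_i=0$ is true for all but an $N^{-1+\beta}$ fraction of the indices. A sample will be a random combination of all equations of the first kind and a few random equations of the second kind. It is an inlier unless one of the chosen indices lies in the support of $e$.

\paragraph{Why the threshold is one moment.}
As in sketching~\cite{Ind06}, we use $p$-stable coefficients. For a direction $z$ in the kernel of the true equations, the marginal is then $Z_p$ times the random scale $(\sum_j|z_{i_j}|^p)^{1/p}$. We need this scale to concentrate for \emph{every} such $z$.

Theorem~\ref{thm:enc} only says that an $N^{-O(\beta)}$ share of the $\ell_1$ mass of $z$ is spread out. For $p<1$ this is enough. Spreading a unit of $\ell_1$ mass over $K$ coordinates raises its contribution to $\sum_i|z_i|^p$ to $K^{1-p}$, so the spread part dominates. For $p>1$ the effect is reversed.

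\paragraph{Windows and tables.}
To encode an assignment $x\in\F^\nu$, we choose small spaces of linear forms, called \emph{windows}. For each window we write down the indicator vector of the values that $x$ gives to it. Agreement between overlapping windows is a linear condition on these vectors. A general solution assigns a signed real \emph{table} to each window.

These are the super-assignments of Dinur, Kindler, Raz and Safra~\cite{DKRS03}, who also shrink windows recursively. Hecht and Safra~\cite{HS25} use them for homogeneous problems. The difficulty in the homogeneous setting is that a solution can be nonzero on only a few windows, where its entries cancel on every overlap. Such a solution can be far sparser than an honest one.

We exclude these solutions by making the number of windows much \emph{smaller} than the sparsity we can analyze. The overlaps of each window form a lossless condenser~\cite{GUV09,KT22}. A few projections are then nearly injective on any set of up to $K$ points, so a sparse table cannot cancel on all of them.

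\paragraph{Stable gluing.}
The main step, Lemma~\ref{lem:glue}, shows that sparse tables that \emph{nearly} agree are \emph{near} the restrictions of one sparse table. Removing one global point at a time could multiply the error at each of $K$ steps. Instead we find a small set that contains every plausible global point, and take the best $\ell_1$ fit supported on it. A large residual would exhibit a point of this set that improves the fit. The error therefore grows by a factor that does not depend on $K$.

\section{Preliminaries}

We use $\|z\|_1\le\|z\|_p\le N^{1/p-1}\|z\|_1$ for $z\in\R^N$ and $p\le1$.

\begin{fact}[\cite{VV86}]\label{fact:vv}
Suppose a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every 3CNF formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
\end{fact}

\begin{fact}[Stable Laws~\cite{Zol86,CMS76}]\label{fact:stable}
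The variable $Z_p$ has a bounded symmetric unimodal density, and $\E|Z_p|^q<\infty$ for $0<q<p$. For independent copies $Z^{(j)}$, the sum $\sum_ja_jZ^{(j)}$ has the law of $\|a\|_pZ_p$. If $\Theta$ is uniform on $(-\pi/2,\pi/2)$ and $\Xi$ is independent and uniform on $(0,1)$, then $Z_p$ has the law of
\[
\frac{\sin p\Theta}{(\cos\Theta)^{1/p}}\Bigl(\frac{\cos((1-p)\Theta)}{\ln(1/\Xi)}\Bigr)^{(1-p)/p}.
\]
\end{fact}

Consequently, in time $\mathrm{poly}(N)$ we can sample a symmetric $O(N)$-bit rational $\tilde Z$ that is coupled with $Z_p$ so that
\begin{equation}\label{eq:round}
\E|\tilde Z-Z_p|^q\le2^{-N}.
\end{equation}
To do so, output $0$ when $(\Theta,\Xi)$ is within $2^{-O(N)}$ of the boundary of its range, and otherwise evaluate the formula to $O(N)$ bits. H\"older's inequality bounds the contribution of the first case.

\subsection{Tables}

Let $\F$ be the field of prime order $Q$. For a finite-dimensional $\F$-space $U$, a \emph{point} of $U$ means an element of the dual $U^*$. A \emph{table} on $U$ is a function $f\colon U^*\to\R$, and $\|f\|$ denotes its $\ell_1$ norm. The table is \emph{$K$-sparse} if $|\supp f|\le K$.

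For a subspace $C\subseteq U$, the \emph{fiber} over $c\in C^*$ is the set of points of $U$ that restrict to $c$. The restricted table $f|_C$ takes at $c$ the sum of $f$ over this fiber. Restriction is linear and increases neither norm nor support size. For $T\subseteq U^*$, we write $T_C$ for the set of restrictions of its points to $C$.

The \emph{leader} of a fiber is its point of largest $|f|$, with ties broken in a fixed way. Let $\loss(f,C)$ be the sum of $|f|$ over all non-leaders. Then $\|f|_C\|\ge\|f\|-2\loss(f,C)$.

\begin{definition}[Lossless Families]
Subspaces $(C_h)_{h\in S}$ of $U$ are \emph{$(L,\lambda)$-lossless for $U$} if $\E_h|T_{C_h}|\ge(1-\lambda)|T|$ for every $T\subseteq U^*$ with $|T|\le L$. Here $h$ is uniform in $S$.
\end{definition}

Enlarging the $C_h$ preserves this property. The next lemma is the $\ell_1$ isometry property of expanders~\cite{BGIKS08}.

\begin{lemma}\label{lem:rip}
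If $(C_h)$ is $(L,\lambda)$-lossless and $f$ is $L$-sparse, then $\E_h\loss(f,C_h)\le\lambda\|f\|$. Hence $\E_h\|f|_{C_h}\|\ge(1-2\lambda)\|f\|$.
\end{lemma}

\begin{proof}
Let $T^\theta=\{u:|f(u)|>\theta\}$. Then $\|f\|=\int_0^\infty|T^\theta|\,d\theta$ and $\loss(f,C)=\int_0^\infty(|T^\theta|-|T^\theta_C|)\,d\theta$. Apply the definition to each $T^\theta$.
\end{proof}

\subsection{Condensers from polynomials}

The first lemma below is a form of the theorem of Kalev and Ta-Shma on multiplicity codes~\cite{KT22}. The second follows from it. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:jets}
Let $1\le m<Q$ and $s\ge1$. Let $T$ be a set of at most $L$ tuples, all of the same length, of polynomials in $\F[X]$ of degree at most $m$. For every $S\subseteq\F$,
\[
\sum_{h\in S}\bigl|T\bmod(X-h)^s\bigr|\ge\bigl(|S|-4sm(2L)^{1/s}\bigr)|T|.
\]
\end{lemma}

\begin{lemma}\label{lem:sub}
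Let $m^2<Q$ and $\Delta,s\ge1$. Let $A$ be a subspace of $\F[X]_{<m}$ of dimension at least $\Delta+s$. If $S\subseteq\F$ and $\lambda|S|\ge4sm^2(2L)^{1/s}$, then the subspaces $A\cap(X-h)^\Delta\F[X]$, for $h\in S$, are $(L,\lambda)$-lossless for $A$.
\end{lemma}

\section{Hardness of List-Decodable Regression}

In this section we derive Theorem~\ref{thm:main} and both corollaries from Theorem~\ref{thm:enc}. Set
\[
r=\min(2,1/p),\qquad\gamma=\min(\varepsilon,p)/2,\qquad\beta=\gamma(r-1)/100 .
\]
We may assume that $\varepsilon$ is rational and that the formula, and hence $N$, is large.

\subsection{The reduction}

Start from a formula with exactly one satisfying assignment. Append variables that hold the encoding of the assignment under a binary code of polynomial length $\nu'$, efficiently decodable from a $1/10$ fraction of errors. A Reed--Solomon code of rate at most $1/10$, concatenated with the Hadamard code, has this property, and its length $\nu'$ can be taken to be a power of $4$.

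Express the encoder gate by gate in clauses. The new formula still has exactly one satisfying assignment $x^*$. Number its variables so that the codeword comes first. Apply Theorem~\ref{thm:enc} and write $e=e(x^*)$.

The unknowns are $(b,z)\in\R^{\nu'}\times\R^N$, so $d=\nu'+N\le2N$. Let $G(b,z)=y^0$ denote the system
\[
Hz=0,\qquad\pi_0(z)=1,\qquad b_i-2\pi_i(z)+\pi_0(z)=0\quad(i\le\nu').
\]
It is satisfied by $\ell^\circ=(b^*,e)$, where $b^*_i=2x^*_i-1$. Let $G_l$ be the $l$th row of $G$, and let $u_i\in\R^d$ be the coordinate vector of $z_i$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Sampler.} Let $t=\lceil N^\gamma\rceil$.
\begin{enumerate}
\item Draw $i_1,\dots,i_t$ independently and uniformly from $[N]$.
\item Draw independent copies of $Z_p$: one copy $Z^{(j)}$ for each $j\le t$, and one copy $Z'^{(l)}$ for each row of $G$.
\item Output $x=\sum_jZ^{(j)}u_{i_j}+\sum_lZ'^{(l)}G_l$ and $y=\sum_lZ'^{(l)}y^0_l$.
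\end{enumerate}
\end{minipage}}
\end{center}

Call a draw \emph{clean} if no $i_j$ lies in $\supp e$. A clean draw satisfies $y=\ip{x,\ell^\circ}$. Moreover,
\begin{equation}\label{eq:clean}
\Pr[\text{not clean}]\le tN^{\beta-1}\le d^{-1+\varepsilon}/100 .
\end{equation}

Let $J$ be either $[N]$ or $[N]\setminus\supp e$. Let $D_J$ be the law of $x$ when the indices are uniform in $J$. These two laws are the distribution of all draws and the distribution of clean draws.

\subsection{The marginals}

Fix $v=(b,z)\neq0$. Under $D_J$, the variable $\ip{x,v}$ has the law of $W^{1/p}Z_p$, where $Z_p$ is independent of
\[
W=\sum_{j\le t}|z_{i_j}|^p+\|Gv\|_p^p .
\]
Put $\sigma_v=(\E W)^{1/p}$.

\begin{lemma}\label{lem:scale}
For every $v\ne0$ and either choice of $J$,
\[
\sigma_v\ge N^{-O(1)}\|v\|_1,\qquad\E\Bigl|\frac W{\E W}-1\Bigr|\le N^{-40\beta},\qquad\Pr\Bigl[W\le\frac{\E W}2\Bigr]\le\exp(-N^{\gamma/2}).
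\]
\end{lemma}

\begin{proof}
The last group of equations gives $\|b\|_1\le\|Gv\|_1+3\nu'\|z\|_1$. Also $\sigma_v\ge\|Gv\|_p\ge\|Gv\|_1$. If $z=0$, then $W$ is a positive constant and all three claims follow. Otherwise, rescale $v$ so that $\|z\|_1=N$.

By Theorem~\ref{thm:enc}, we can write $z=ce+z''$ with $\|z''\|_1\le N^\beta(\tail_K(z)+\|Gv\|_1)$. Applying $\pi_0$ gives $|c|\le\|Gv\|_1+\|z''\|_1$. Since $\|e\|_1\le N^\beta$,
\[
N=\|z\|_1\le3N^{2\beta}\bigl(\tail_K(z)+\|Gv\|_1\bigr).
\]
We claim that
\begin{equation}\label{eq:mean}
\E W\ge tN^{-4\beta}.
\end{equation}
If $\|Gv\|_1\ge N^{1-2\beta}/6$, then $W\ge\|Gv\|_1^p\ge t$, because $\gamma\le p/2$.

Otherwise $\tail_K(z)\ge N^{1-2\beta}/6$. Each entry in the tail has magnitude at most $N/K\le N^\beta$, so it satisfies $|z_i|^p\ge\min(|z_i|,1)\ge N^{-\beta}|z_i|$. At most $N^\beta$ indices lie outside $J$. Therefore
\[
\sum_{i\in J}|z_i|^p\ge\sum_{i\in[N]}\min(|z_i|,1)-N^\beta\ge N^{1-3\beta}/6-N^\beta\ge N^{1-4\beta}.
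\]
This proves \eqref{eq:mean}. In particular $\sigma_v\ge1=\|z\|_1/N$, and the first claim follows.

Let $Y_j=|z_{i_j}|^p$. Since $pr\le1$ and $|J|\ge N/2$, Jensen's inequality gives $\E Y_j^r\le2$. By symmetrization and $r\le2$,
\[
\E|W-\E W|\le2\E\Bigl(\sum_jY_j^2\Bigr)^{1/2}\le2\Bigl(\sum_j\E Y_j^r\Bigr)^{1/r}\le4t^{1/r}.
\]
Divide by \eqref{eq:mean} and use $\gamma(1-1/r)\ge50\beta$. This gives the second claim.

For the third, the inequality $e^{-y}\le1-y+y^r$ for $y\ge0$ yields $\E e^{-\theta(W-\E W)}\le e^{2t\theta^r}$ for all $\theta>0$. Choose $\theta$ so that $\theta^{r-1}=N^{-4\beta}/8$. Then
\[
\Pr[W\le\E W/2]\le\exp\bigl(-\theta tN^{-4\beta}/2+2t\theta^r\bigr)=\exp\bigl(-\theta tN^{-4\beta}/4\bigr),
\]
and $\theta tN^{-4\beta}=\Omega(N^{0.92\gamma})$.
\end{proof}

\begin{lemma}\label{lem:marg}
Both laws $D_J$ satisfy conditions 1 and 2 of Theorem~\ref{thm:main} with $c=\beta$. This remains true when every coefficient in the sampler is replaced by its rounding from \eqref{eq:round}.
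\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $Z_p$. By Jensen's inequality, $\E|\ip{x,v}|^q\le\sigma_v^q\,\E|Z_p|^q$. Conditioning on $W$ gives
\[
\Pr[|\ip{x,v}|\le\delta\sigma_v]\le2^{1+1/p}\varphi(0)\,\delta+\exp(-N^{\gamma/2}).
\]
These two bounds imply condition 1.

Unimodality gives $|y\varphi(y)|\le1/2$. So the Kolmogorov distance between $\kappa Z_p$ and $Z_p$ is at most $\min(1,|\ln\kappa|)$. The distance between $\ip{x,v}$ and $\sigma_vZ_p$ is thus $O_p(\E|W/\E W-1|)$. This gives condition 2.

Let $\tilde x$ be the rounded sample. The function $|\cdot|^q$ is subadditive, so \eqref{eq:round} and the first claim of Lemma~\ref{lem:scale} give
\[
\E|\ip{\tilde x-x,v}|^q\le2^{-N}N^{O(1)}\sigma_v^q.
\]
By Markov's inequality, $|\ip{\tilde x-x,v}|\le2^{-N/2}\sigma_v$ except with probability $2^{-N/3}$. In units of $\sigma_v$, each bound above changes by only $2^{-\Omega(N)}$.
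\end{proof}

\subsection{Proofs of the hardness results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use rounded coefficients in both $x$ and $y$, so that clean equations remain exact. Multiply the $b$-coordinates of $x$ by $2\sqrt{\nu'}$ and the $z$-coordinates by $2N$. The regression vector becomes
\[
\ell^*=\Bigl(\frac{b^*}{2\sqrt{\nu'}},\frac e{2N}\Bigr),\qquad\|\ell^*\|_2\le1 .
\]
Conditions 1 and 2 are invariant under invertible linear maps, so they still hold.

Give the supposed algorithm $n$ independent draws, where $n$ is its sample size. By \eqref{eq:clean} and Markov's inequality, with probability at least $0.99$ at most $d^{-1+\varepsilon}n$ draws are not clean.

Condition on which draws are clean. The clean covariates are then independent with law $D_J$, for $J=[N]\setminus\supp e$. Declaring a random $\alpha n$ of the clean draws to be the inliers gives a legal sample from $\Lin_{D_J}(\alpha,\ell^*)$.

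For the label model, take $J=[N]$. All covariates are independent with law $D_J$, and only draws that are not clean have wrong labels. The sample therefore coincides with a legal one with probability at least $0.99$.

In both cases, with probability at least $0.49$ the list contains some $\ell$ with $\|\ell-\ell^*\|_2\le0.1$. Each wrong sign among the first $\nu'$ coordinates of $\ell$ adds at least $1/(4\nu')$ to the squared error. So at most $4\%$ of these signs are wrong. Decode the sign pattern of every list element and test the result against the formula. This finds the satisfying assignment, and Fact~\ref{fact:vv} gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Use the construction with $p=1/2$ and $\gamma=1/4$, but draw standard Gaussian coefficients. Append further independent standard Gaussian coordinates to $x$, on which $\ell^*$ is zero. In a direction $(v,v')$, conditionally on the indices, the marginal is Gaussian with variance
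\[
V=\sum_jz_{i_j}^2+\|Gv\|_2^2+\|v'\|_2^2 .
\]
We always have $V\le N^{O(1)}\|v\|_1^2+\|v'\|_2^2$. By Lemma~\ref{lem:scale}, except with probability $\exp(-N^{\gamma/2})$, some $z_{i_j}$ or some entry of $Gv$ has magnitude at least $N^{-O(1)}\|v\|_1$. In that event $V\ge N^{-O(1)}\E V$.

The law is therefore $(N^{O(1)},2)$-anti-concentrated down to $\exp(-N^{\gamma/2})$, with an absolute constant in the exponent. Pad to dimension $d=N^{O(1/\varepsilon)}$. Round each Gaussian with mean square error at most $2^{-N}$. This changes each marginal by $2^{-\Omega(N)}$ standard deviations in $L_2$. The rest of the reduction is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Apply Theorem~\ref{thm:enc} to an arbitrary formula, and consider the system $Hz=0$, $\pi_0(z)=1$. If the system has no solution, the formula is unsatisfiable. If the formula is satisfiable, some solution has $\|z\|_p^p\le N^\beta$.

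If the formula is unsatisfiable, every solution has $\|z\|_1\ge1$ and $\tail_K(z)\ge N^{-\beta}\|z\|_1$. The entries in the tail have magnitude at most $\|z\|_1/K$. Hence
\[
\|z\|_p^p\ge\tail_K(z)\,(\|z\|_1/K)^{p-1}\ge N^{1-p-2\beta}.
\]
Taking $\beta<p\varepsilon/3$ proves hardness.

Conversely, let $z$ minimize the $\ell_1$ norm and let $z'$ be any solution. Then $\|z\|_p\le N^{1/p-1}\|z'\|_1\le N^{1/p-1}\|z'\|_p$.
\end{proof}

\section{Stable Encodings of Satisfiability}

In this section we prove Theorem~\ref{thm:enc}.

A \emph{network} is a loopless multigraph whose vertices, the \emph{windows}, carry subspaces of a common $\F$-space. Different windows may carry the same subspace. Each edge, or \emph{link}, carries a subspace $O$ contained in both of its ends $A,B$. Given tables $f_A,f_B$, the \emph{discrepancy} of the link is $\|f_A|_O-f_B|_O\|$. The size $|\cN|$ of a network is its number of windows plus its number of links.

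\subsection{Frames and gluing}

A frame replaces one window by a network of smaller ones.

\begin{definition}[Frame]
Let $\lambda=1/(1000a)$. An \emph{$(L,a)$-frame} for $U$ consists of subspaces of three kinds: \emph{anchors} $(B_h)_{h\in S}$, \emph{hubs} $(A_g)_{g\in S'}$, and \emph{spokes} $A_{g,j}\supseteq A_g$ for $j\in[a]$. A subspace $A\subseteq U$ is \emph{readable} if $(A\cap B_h)_h$ is $(L,\lambda)$-lossless for $A$. We require:
\begin{enumerate}
\item[(F1)] $U$, the hubs and the spokes are readable.
\item[(F2)] For each $h$, the family $(A_g\cap B_h)_g$ is $(L,\lambda)$-lossless for $B_h$.
\item[(F3)] For each $g$, we have $U/A_g=\bigoplus_jA_{g,j}/A_g$.
\item[(F4)] For all $g,h$, we have $B_h=\sum_j(A_{g,j}\cap B_h)$.
\end{enumerate}
\end{definition}

The \emph{probes} are the hubs, the spokes, and any further readable subspaces that we choose to add. The network of the frame has the anchors and probes as its windows. It links every probe to every anchor along their intersection. It also links every hub to each of its spokes along the hub.

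\begin{lemma}[Stable Gluing]\label{lem:glue}
Let $L\ge3K$. Suppose that every window $A$ in the network of an $(L,a)$-frame has a $K$-sparse table $f_A$, and that all discrepancies are at most $\tau$. Then there is a $2K$-sparse table $\mu$ on $U$ with $\|f_A-\mu|_A\|\le300a\tau$ for every window $A$.
\end{lemma}

\begin{proof}
\emph{Step 1: choosing $\mu$.} Start with $\Omega=\emptyset$. As long as some $x\in U^*\setminus\Omega$ satisfies
\[
x|_{B_h}\in\supp f_{B_h}\cup\Omega_{B_h}\quad\text{for at least $3/4$ of the $h$},
\]
add it to $\Omega$. At all times $\E_h|\supp f_{B_h}\cup\Omega_{B_h}|\le K+|\Omega|/4$. If $|\Omega|$ reached $2K$, readability of $U$ would give $(1-\lambda)2K\le3K/2$, which is false. So the process stops with $|\Omega|<2K$.

Choose $\mu$, supported on $\Omega$, to minimize
\[
\Phi=\E_h\|f_{B_h}-\mu|_{B_h}\|.
\]
From now on, $f_A$ denotes the residual $f_A-\mu|_A$. The residuals are $3K$-sparse and have the same discrepancies as the original tables. They also have the following property.
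\begin{quote}
$(\star)$ There are no $x\in U^*$ and $\theta\ne0$ such that $|f_{B_h}(x|_{B_h})-\theta|\le|\theta|/10$ for at least $3/4$ of the $h$.
\end{quote}
Indeed, the residual at such an $x$ is nonzero for at least $3/4$ of the $h$, so $x\in\Omega$. Adding $\theta$ to $\mu(x)$ would change $\Phi$ by at most $-\frac34\cdot\frac8{10}|\theta|+\frac14|\theta|<0$.

\emph{Step 2: comparing norms.} By Lemma~\ref{lem:rip}, readability and (F2), every probe $A$ and every anchor $B_h$ satisfy
\begin{equation}\label{eq:norms}
(1-2\lambda)\|f_A\|\le\Phi+\tau,\qquad(1-2\lambda)\|f_{B_h}\|\le\E_g\|f_{A_g}\|+\tau .
\end{equation}
It therefore suffices to show that $\Phi\le230a\tau$.

By (F2) and averaging, some $g$ has $\E_h\loss(f_{B_h},A_g\cap B_h)\le\lambda\Phi$. Fix it, and write
\[
A=A_g,\qquad A_j=A_{g,j},\qquad C_h=A\cap B_h,\qquad C_{jh}=A_j\cap B_h .
\]
Then
\begin{equation}\label{eq:hub}
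\|f_A\|\ge\E_h\|f_{B_h}|_{C_h}\|-\tau\ge(1-2\lambda)\Phi-\tau .
\end{equation}
For $u\in A^*$, let $u_j\in A_j^*$ be the leader of $f_{A_j}$ in the fiber over $u$. By (F3), the points $u_1,\dots,u_a$ have a common extension $x(u)\in U^*$.

\emph{Step 3: local errors.} For each $h$, let $E_h$ be the sum of
\[
\loss(f_A,C_h),\qquad\loss(f_{B_h},C_h),\qquad\sum_j\loss(f_{A_j},C_{jh}),
\]
the discrepancy of the link $(A,B_h)$, and the discrepancies of the links $(A_j,B_h)$ and $(A,A_j)$ for all $j$. By \eqref{eq:norms}, each probe has norm at most $2(\Phi+\tau)$. Lemma~\ref{lem:rip} and the choice of $g$ give
\begin{equation}\label{eq:err}
\E_hE_h\le\lambda\Phi+2(a+1)\lambda(\Phi+\tau)+(2a+1)\tau\le5a\lambda\Phi+4a\tau .
\end{equation}
Each quantity in $E_h$ is a sum over points of a space containing $C_h$. Say that such a point lies \emph{above} its restriction $c\in C_h^*$. Let $E_h(c)$ be the sum of the terms above $c$, so that $E_h=\sum_cE_h(c)$.

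Call $u\in A^*$ \emph{good for $h$} if it is the leader of $f_A$ above $c=u|_{C_h}$ and $E_h(c)<|f_A(u)|/10$. We claim that in this case
\begin{equation}\label{eq:good}
\bigl|f_{B_h}(x(u)|_{B_h})-f_A(u)\bigr|\le|f_A(u)|/10 .
\end{equation}

Write $E=E_h(c)$, and let $v$ be the leader of $f_{B_h}$ above $c$. Comparing $f_A|_{C_h}$ and $f_{B_h}|_{C_h}$ at $c$ gives $|f_{B_h}(v)-f_A(u)|\le E$. It remains to show that $v=x(u)|_{B_h}$.

Fix $j$, and let $u'$ be the leader of $f_{A_j}$ in the fiber over $v|_{C_{jh}}$. Consider any other point $c'\in C_{jh}^*$ above $c$. The magnitude of $f_{A_j}$ at the leader over $c'$ is at most the sum of three terms:
\begin{itemize}
\item the $\ell_1$ mass of $f_{A_j}$ on the non-leaders over $c'$;
\item the discrepancy of $(A_j,B_h)$ at $c'$;
\item the $\ell_1$ mass of $f_{B_h}$ over $c'$, which does not include $v$.
\end{itemize}
Sum over $c'$ and add the non-leaders. This shows that the mass of $f_{A_j}$ above $c$, excluding $u'$, is at most $2E$.

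On the other hand, all extensions of $u$ to $A_j$ lie above $c$. By the link $(A,A_j)$, the sum of $f_{A_j}$ over these extensions has magnitude at least $|f_A(u)|-E>9E$. So $u'$ is one of the extensions, and $|f_{A_j}(u')|>7E$. It is strictly the largest of them, so $u'=u_j$.

Thus $v$ and $x(u)$ agree on $C_{jh}$ for every $j$. By (F4) they agree on $B_h$. This proves \eqref{eq:good}.

\emph{Step 4: conclusion.} For each $h$, the points that are not good carry at most $11E_h$ of the mass of $f_A$. The non-leaders carry at most $E_h$, and the leaders that are not good carry at most $10E_h$.

By $(\star)$ and \eqref{eq:good}, each $u\in\supp f_A$ fails to be good for more than a quarter of the $h$. Hence $\|f_A\|\le44\,\E_hE_h$. Together with \eqref{eq:hub} and \eqref{eq:err}, this gives
\[
0.998\,\Phi-\tau\le0.22\,\Phi+176a\tau ,
\]
so $\Phi\le230a\tau$.
\end{proof}

\subsection{Two frames}

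For integers $m,s\ge1$, let
\[
D(m,s)=\bigl\lceil10^5sm^2(2L)^{1/s}\bigr\rceil .
\]
In the next two lemmas we assume $2D(m,s)\le Q$. We let $S,S'\subseteq\F$ be disjoint sets of size $D(m,s)$.

The first frame roughly takes the square root of the dimension. The way it reads a linear form is modeled on the sum-check protocol~\cite{LFKN92}.

\begin{lemma}[Square-Root Frame]\label{lem:f1}
Let $\dim U\le m$ and $a=\lceil\sqrt m\rceil$. There is an $(L,a)$-frame for $U$ whose anchors, hubs and spokes have dimension at most $2as$. Every $O\subseteq U$ of dimension at most $s$ lies in a readable subspace of dimension at most $2as$.
\end{lemma}

\begin{proof}
Choose $\dim U$ monomials $X^iY^j$ with $i,j<a$ that form a set closed under taking divisors. Identify $U^*$ with their span, which is invariant under translations of $X$ and $Y$. For fixed $h,g$, let $\theta_{ij}\in U$ be the form that extracts the coefficient of $(X-h)^i(Y-g)^j$. The nonzero $\theta_{ij}$ form a basis of $U$. Define
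\[
B_h=\operatorname{span}\{\theta_{ij}:i<s\},\qquad A_g=\operatorname{span}\{\theta_{ij}:j<s\},\qquad A_{g,j}=A_g+\operatorname{span}\{\theta_{i,j-1}:i\ge0\}.
\]
The first space does not depend on $g$, and the other two do not depend on $h$. The dimension bounds, (F3) and (F4) can be read off from the basis.

A point of $U$, $A_g$ or $A_{g,j}$ is a tuple of polynomials in $X$ of degree less than $a$, namely the coefficients of the relevant powers of $Y-g$. Its restriction to the intersection with $B_h$ determines this tuple modulo $(X-h)^s$. Since $\lambda|S|\ge4s(2a)(2L)^{1/s}$, Lemma~\ref{lem:jets} gives (F1). Exchanging $X$ and $Y$ gives (F2).

Now write a point of $U$ as $x=\sum_iX^ix_i(Y)$. Each $o\in O$ can be written as $o(x)=\sum_io_i(x_i)$ for linear forms $o_i$ on $\F[Y]_{<a}$. Put
\[
R_o(x)=\sum_{0\le i,i'<a}o_{i'}(x_i)\,X^{a-1+i-i'} .
\]
This polynomial has degree at most $2a-2$, and its coefficient of $X^{a-1}$ is $o(x)$. The map $R_o$ is the restriction of an $\F[X]$-linear map. So $R_o(x)\bmod(X-h)^s$ depends only on $x\bmod(X-h)^s$.

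Let $P\subseteq U$ be spanned by the coefficients of the $R_o$, as $o$ ranges over a basis of $O$. Then $O\subseteq P$ and $\dim P\le2as$. A point of $P$ is a tuple $(R_o(x))_o$, and its restriction to $P\cap B_h$ determines this tuple modulo $(X-h)^s$. By Lemma~\ref{lem:jets}, $P$ is readable.
\end{proof}

The second frame makes slower progress, but it works until the dimension is very close to $s$.

\begin{lemma}[Fine Frame]\label{lem:f2}
Let $\Delta\ge1$ and $3\Delta+s\le\dim U\le m$. There is an $(L,2)$-frame for $U$ whose anchors, hubs and spokes have dimension at most $\dim U-\Delta$. Every $O\subseteq U$ of dimension at most $s$ lies in a readable subspace of dimension $\dim U-\Delta$.
\end{lemma}

\begin{proof}
Identify $U$ itself with $\F[X]_{<\dim U}$. Let $B_h$, $A_g$ and $A_{g,1}$ consist of the multiples of $(X-h)^\Delta$, $(X-g)^{2\Delta}$ and $(X-g)^\Delta$, respectively. Let $A_{g,2}=A_g+\F[X]_{<\Delta}$.

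Taylor expansion at $g$ gives (F3). Since $h\ne g$ and $\dim U\ge3\Delta$, the Chinese remainder theorem shows that $B_h$ maps onto $U/A_g$. Given an element of $B_h$, we can therefore lift its component in $A_{g,1}/A_g$ to $A_{g,1}\cap B_h$. The remainder lies in $A_{g,2}\cap B_h$. This gives (F4).

By Lemma~\ref{lem:sub}, every subspace of dimension at least $\Delta+s$ is readable. This gives (F1) and the last assertion. The same lemma, applied to $B_h$ with $2\Delta$ in place of $\Delta$, gives (F2).
\end{proof}

\subsection{The recursion}

Fix an integer $k\ge2$, and let $\nu$ be large in terms of $k$. Choose a prime $Q\in[\nu^{2k+4},2\nu^{2k+4}]$ and set $L=Q^{k+1}/2$. Constants in the exponents of $Q$ below are absolute.

\begin{lemma}[Shrinking a Network]\label{lem:rec}
Let $\cN_0$ be a network in a space of dimension $\nu$. In time polynomial in $Q$ and $|\cN_0|$, we can construct a network $\cN$ with the following properties.
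\begin{enumerate}
\item Its size is at most $Q^{O(\log k)}|\cN_0|$, and its windows have dimension at most $k+5$.
\item Each of its windows is contained in a designated window of $\cN_0$, called its ancestor. The windows of $\cN_0$ of dimension at most $k+5$ are kept.
\item Given $Q^k$-sparse tables on $\cN$ with discrepancies at most $\tau$, there are $L$-sparse tables on $\cN_0$ with discrepancies at most $Q\tau$. They equal the given tables on the kept windows. Each given table is within $Q\tau$ of the restriction of its ancestor's table.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in rounds. Each round lowers a bound $m$ on the dimensions of the windows to a bound $m'$, using a parameter $s$. Initially $m=\nu$. Let $s_*=\lceil(k+1)\log_2Q\rceil$.

\emph{Phase I.} While $m\ge(4s_*)^6$, take $s=s_*$ and $m'=\lfloor m^{2/3}\rfloor$, and use Lemma~\ref{lem:f1}. Here $a=\lceil\sqrt m\rceil$ and $2as\le m'$.

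\emph{Phase II.} After that, while $m>k+5$, take
\[
\Delta=\lfloor(m-k-2)/4\rfloor,\qquad m'=m-\Delta,\qquad s=m-3\Delta .
\]
Then $m'\ge k+5$ and $s\ge\max(k+2,m/4)$. For a window $U$ with $\dim U>m'$, use Lemma~\ref{lem:f2} with $\Delta_U=\dim U-m'\le\Delta$. This is allowed because $\dim U-3\Delta_U=m'-2\Delta_U\ge s$. Here $a=2$.

In both phases $2D(m,s)\le Q$. In Phase I, $D(m,s)=O(m^3)$. In Phase II, $m$ is polylogarithmic in $Q$ and $(2L)^{1/s}\le Q^{(k+1)/(k+2)}$.

A round consists of two operations.
\begin{itemize}
\item \emph{Split the links.} For each link space $O$ with $\dim O>s$, identify $O^*$ with $\F[X]_{<\dim O}$. Replace the link by $D(m,s)$ parallel links $O_h$, where $O_h$ is spanned by the first $s$ Taylor coefficients at $h$. By Lemma~\ref{lem:jets}, these are $(L,1/4)$-lossless for $O$.
\item \emph{Replace the large windows.} Replace each window of dimension greater than $m'$ by the network of its frame. For each link that ended at this window, add a probe of dimension at most $m'$ containing the link space. Attach that end of the link to the probe.
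\end{itemize}

\emph{Size.} A round multiplies the size by $O(aD(m,s)^2)$. In Phase I this is $m^{O(1)}$. Since $\log m$ decreases geometrically, the product over Phase I is $\nu^{O(1)}$.

In Phase II the factor is $m^{O(1)}Q^{2(k+1)/s}$. The excess $m-k-2$ is multiplied by at most $7/8$ in each round. The total number of rounds in the two phases is therefore $R=O(\log\log Q)$, and the factors $m^{O(1)}$ of Phase II multiply to $Q^{o(1)}$.

It remains to bound $\sum(k+1)/s$ over Phase II. The rounds with excess at least $k$ contribute $O(1)$, by comparison with a geometric series. There are $O(\log k)$ other rounds, and each contributes at most $1$. This proves parts 1 and 2.

\emph{Undoing a round.} Suppose that the tables after a round are $K'$-sparse, with $4K'\le L$, and have discrepancies at most $\tau'$. Lemma~\ref{lem:glue} gives a $2K'$-sparse table on each replaced window. Its restrictions are within $300a\tau'$ of all tables in that window's frame. The other windows keep their tables.

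Each link from before the replacement step then has discrepancy at most $601a\tau'$. On a link from before the splitting step, the difference of the two restrictions is $4K'$-sparse. By Lemma~\ref{lem:rip}, its discrepancy is at most $1202a\tau'$.

Undo all $R$ rounds in this way. The sparsity stays at most $2^RQ^k\le L/4$. The discrepancies are multiplied by $\prod(1202a)\le\nu^{3/2}2^{O(R)}\le Q$. The approximation error in a round is at most a quarter of the new bound on the discrepancies, and these bounds increase geometrically. So the errors sum to at most $Q\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:enc}}

By padding with variables forced to be true, assume that $\nu$ is large and that there are at most $2\nu$ clauses. Add tautologies so that every variable occurs in a clause. There are now at most $3\nu$ clauses. A vector in $\F^\nu$ \emph{violates} a clause unless its values on the variables of the clause are Boolean and satisfy it.

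\paragraph{The construction.}
The network $\cN_0$ has a \emph{root} window, consisting of all linear forms on $\F^\nu$. Identify $x\in\F^\nu$ with $\sum_ix_iX^{i-1}$. For each clause $\omega$ and each $h\in\F$, add a \emph{port} window $O_{\omega,h}$. It is spanned by the variables of $\omega$ and the first $k+2$ Taylor coefficients at $h$. Link it to the root along $O_{\omega,h}$.

Ports have dimension between $k+2$ and $k+5$. For each $\omega$, Lemma~\ref{lem:jets} shows that $(O_{\omega,h})_h$ is $(L,1/4)$-lossless for the root, because $16(k+2)\nu Q^{(k+1)/(k+2)}\le Q$.

Let $\cN$ be the network given by Lemma~\ref{lem:rec}. A vector $z\in\R^N$ consists of one table for each window of $\cN$. The matrix $H$ has two kinds of rows.
\begin{itemize}
\item For each link and each point of its space, a row computes the difference of the two restrictions at that point.
\item For each port and each of its points that violates the port's clause, a row reads the table entry at that point.
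\end{itemize}
Each column of $H$ has at most $|\cN|$ nonzero entries. The form $\pi_0$ sums the table of one fixed port. The form $\pi_i$ sums the table of a port whose clause contains variable $i$, over the points where this variable equals $1$. We have
\[
|\cN|\le Q^{O(\log k)},\qquad Q^{k+2}\le N\le Q^{k+O(\log k)},\qquad M\le Q^{k+O(\log k)} .
\]

\paragraph{Completeness.}
For a satisfying assignment $x$, let $e(x)$ assign to each window $U$ the indicator of $x|_U$. This vector has at most $|\cN|$ ones and lies in the kernel of $H$. The forms $\pi_i$ take the required values on it.

\paragraph{Soundness.}
Given $z$, let $z'$ keep its $Q^k$ entries of largest magnitude. Put
\[
\tau=\|Hz'\|_1\le\|Hz\|_1+|\cN|\tail_{Q^k}(z).
\]
The tables of $z'$ are $Q^k$-sparse and have discrepancies at most $\tau$. Lemma~\ref{lem:rec} gives an $L$-sparse table $\mu$ on the root such that every table of $z'$ is within $Q\tau$ of the restriction of $\mu$. For the ports, this is the bound on the discrepancies in $\cN_0$.

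Let $\mu_\omega$ be the part of $\mu$ on the vectors that violate $\omega$. Its restriction to $O_{\omega,h}$ is the part of $\mu|_{O_{\omega,h}}$ on the violating points. By the second kind of rows, this has norm at most $(Q+1)\tau$ for every $h$. Lemma~\ref{lem:rip} gives $\|\mu_\omega\|\le4Q\tau$.

Let $\mu'$ be the part of $\mu$ on satisfying assignments. Then $\|\mu-\mu'\|\le12\nu Q\tau$. Summing over the windows,
\[
\Bigl\|z-\sum_x\mu'(x)e(x)\Bigr\|_1\le\tail_{Q^k}(z)+13\nu Q|\cN|\tau\le Q^{O(\log k)}\bigl(\tail_{Q^k}(z)+\|Hz\|_1\bigr).
\]
Finally, choose the constant $k$ large enough that every factor $Q^{O(\log k)}$ above is at most $N^\beta$ and that $Q^k\ge\lceil N^{1-\beta}\rceil$. Then also $\nu\le N^\beta$ and $M\le N^2$. The construction takes time $\nu^{O(k^2)}$. \qed

\section{Matching Upper Bounds}

In this section we prove Theorem~\ref{thm:upper}. We use Definition~\ref{def:ac} only at $\delta=1/(2C)$.

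\begin{proof}[Proof of part 1]
Suppose $v=\ell-\ell^*\ne0$. At least $0.8n$ of the covariates drawn from $D$ lie in the slab $\{x:|\ip{x,v}|\le2\zeta\}$. Slabs have VC dimension $O(d)$. By uniform convergence with $n=O(d)$ samples, this slab has $D$-mass greater than $1/2$. Hence $2\zeta>\|v\|_{D,q}/(2C)$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\rho$ be the corrupted fraction, and take $n\ge8d$. A random set of $4d$ samples contains no corrupted sample with probability at least $(1-2\rho)^{4d}=d^{-O(1)}$.

Every proper subspace has $D$-mass at most $1/2$. So $4d$ independent covariates span $\R^d$ except with probability $e^{-\Omega(d)}$. By Markov's inequality, with probability $0.999$ over the sample, a $d^{-O(1)}$ fraction of the sets is both uncorrupted and spanning. Try polynomially many random sets, and list the solution whenever it exists and is unique.
\end{proof}

\begin{proof}[Proof of part 3]
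Lowering $q$ preserves the hypothesis, so assume $q\le2$. By Auerbach's lemma, the norm $\|\cdot\|_{D,q}$ has a basis of unit vectors $v_1,\dots,v_d$ in which every unit vector has coefficients in $[-1,1]$.

Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $\xi_i$ be independent random signs. Symmetrization and contraction~\cite{LT91} give
\[
\E\sup_{\|v\|_{D,q}=1}\Bigl|\frac1n\sum_i\psi(\ip{x_i,v})-\E\psi(\ip{x,v})\Bigr|\le4\sum_{j\le d}\E\Bigl|\frac1n\sum_i\xi_i\ip{x_i,v_j}\Bigr|\le4d\,n^{1/q-1}.
\]
Put $\kappa=1/(40C)$, and choose $T$ with $T^{1-q}=\kappa$. For unit $v$ we have $\E|\ip{x,v}|\ge10\kappa$ and $\E(|\ip{x,v}|-T)_+\le\kappa$. For $n=\mathrm{poly}(d)$, with probability $0.99$ both empirical averages are within $\kappa$ of their means, simultaneously for all unit $v$.

Set $\rho=\kappa/T$. The corrupted indices contribute at most $(\rho T+2\kappa)n=3\kappa n$ to $\sum_i|\ip{x_i,v}|$. The other indices contribute at least $6\kappa n$. So $\ell^*$ is the unique minimizer of $\sum_i|y_i-\ip{x_i,\ell}|$.
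\end{proof}

\appendix
\section{Lossless Condensers from Multiplicities}\label{app}

The first proof uses the interpolation and separant argument of~\cite{KT22}.

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
Replace each tuple $(f_i)$ by $\sum_i\xi^if_i$, where $\xi$ is an indeterminate. This preserves distinctness and congruences. So we may assume that $T$ is a set of single polynomials over $\F(\xi)$.

Let $w=\lceil s(2L)^{1/s}\rceil$, so that $2wm\le4sm(2L)^{1/s}$. If $w\ge Q$, the bound is trivial, so assume $w<Q$. It suffices to show that every nonempty $T$ contains some $f$ that is alone in its class modulo $(X-h)^s$ for all but $2wm$ values of $h$. The lemma then follows by removing $f$ and using induction.

Consider polynomials $P(X,Y_0,\dots,Y_{s-1})$ of degree at most $wm$ in $X$ and total degree at most $w$ in the $Y_i$. Write $P[f]=P(X,f,f',\dots,f^{(s-1)})$, which has degree at most $2wm$. The number of coefficients of $P$ is
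\[
(wm+1)\binom{w+s}s\ge(wm+1)(w/s)^s>(2wm+1)L .
\]
So some nonzero $P$ has $P[f]=0$ for all $f\in T$. Choose one of least total degree in the $Y_i$.

This $P$ involves some $Y_j$. Let $j$ be the largest such index. Since $w<Q$, the derivative $P_j=\partial P/\partial Y_j$ is nonzero. By minimality, $P_j[f]\ne0$ for some $f\in T$. Fix an $h$ that is not one of the at most $2wm$ roots of $P_j[f]$.

Suppose that another $g\in T$ is congruent to $f$ modulo $(X-h)^s$. The lowest term of $g-f$ at $h$ is $c(X-h)^e$, with $c\neq0$ and $j<s\le e\le m<Q$. Expand $P[g]-P[f]$ in the derivatives $(g-f)^{(i)}$ for $i\le j$. The linear terms with $i<j$, and all nonlinear terms, vanish at $h$ to order greater than $e-j$. The coefficient of $(X-h)^{e-j}$ is therefore
\[
P_j[f](h)\cdot c\cdot\frac{e!}{(e-j)!}\ne0 .
\]
This contradicts $P[g]=P[f]=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
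Choose a basis $a_1,\dots,a_r$ of $A$ and identify $A^*$ with $\F^r$. Let $\mathbf a(X)=(a_1(X),\dots,a_r(X))$ and $C_h=A\cap(X-h)^\Delta\F[X]$. A point $u\in A^*$ vanishes on $C_h$ exactly when it lies in the span of $\mathbf a(h),\dots,\mathbf a^{(\Delta-1)}(h)$. Define
\[
W_u(X)=\det\bigl(\mathbf a,\mathbf a',\dots,\mathbf a^{(r-2)},u\bigr),
\]
a polynomial of degree at most $m^2$.

The map $u\mapsto W_u$ is linear, and it is injective. Indeed, for $u\ne0$, a change of basis makes $W_u$ a nonzero multiple of the Wronskian of $r-1$ independent polynomials. We may choose these with distinct degrees, all less than $Q$. The leading coefficient of the Wronskian is then a nonzero multiple of the Vandermonde determinant of the degrees.

The $j$th derivative of $W_u$ is a linear combination of determinants
\[
\det\bigl(\mathbf a^{(i_0)},\dots,\mathbf a^{(i_{r-2})},u\bigr),\qquad 0\le i_0<\dots<i_{r-2},\qquad\sum_l(i_l-l)=j .
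\]
If $i_{\Delta-1}>\Delta-1$, then $i_l>l$ for all $l\ge\Delta-1$, and hence $j\ge r-\Delta\ge s$. So for $j<s$, every such determinant contains the columns $\mathbf a,\dots,\mathbf a^{(\Delta-1)}$. If $u$ vanishes on $C_h$, these determinants all vanish at $h$, and $(X-h)^s$ divides $W_u$.

It follows that $|T_{C_h}|\ge|\{W_u:u\in T\}\bmod(X-h)^s|$ for every $T\subseteq A^*$. Now apply Lemma~\ref{lem:jets} with degree bound $m^2$.
\end{proof}

\end{document}
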